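# Nearly Tight Bounds for #k-SAT Branching Trees in Terms of the Number of Clauses, for Large k

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical algorithms for model counting use two rules: branching on a variable, and splitting a formula into parts with no common variable. Their cost in terms of the number $m$ of clauses has been studied for clauses of length two and three. We ask for the best bound $c_k^m$ that the two rules can achieve, without caching, on clauses of length $k$. We prove that
$$\Omega\big(\sqrt{k/\ln k}\big)\le c_k\le O\big(\sqrt{k/\ln k}\,(\ln\ln k)^2\big)$$
as $k\to\infty$. The upper bound holds for all formulae with at most $km$ variables, whatever their clause lengths. The lower bound holds for every choice of branching variables, on formulae in which each variable occurs twice. With unrestricted clause lengths, the two rules can need $2^{(1/2-o(1))m\log_2 m}$ steps, although inclusion–exclusion needs only $O^*(2^m)$.

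## Introduction

The problem #SAT asks for the number of models of a formula in conjunctive normal form, and #$k$-SAT is its restriction to clauses of length $k$. The basic counting procedure branches on a variable and adds two counts (Birnbaum and Lozinskii 1999). Bayardo and Pehoushek (2000) added a second rule, which multiplies the counts of independent components.

Zhou, Yin, and Zhou (2010) analyzed algorithms built from these rules in terms of the number $m$ of clauses. They stated the bounds $O(1.1892^m)$ for #2-SAT and $O(1.4142^m)$ for #3-SAT. The second rests on the observation that a formula which cannot be split has a variable shared by two clauses. Peng, Sheng, and Xiao (2025) reported that this #3-SAT analysis is not valid, and proved the bounds $O^*(1.1082^m)$ and $O^*(1.4423^m)$.

For longer clauses, the good bounds use other rules. Inclusion–exclusion gives $O^*(2^m)$ (Iwama 1989), and Jain et al. (2026) improved this to $O^*(2^{(1-1/(5k))m})$. Algebraic algorithms, first announced in preprints by OpenAI and by Anthropic, now give $2^{O(m/\sqrt{\log m})}$ for fixed $k$ (see Gaspers 2026).

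Lower bounds for counting by search usually come from knowledge compilation (Huang and Darwiche 2007; Beame et al. 2013). The closest result is that of Bova et al. (2014), whose expander formulae require size $2^{\Omega(m)}$ even when subformulae are cached. No bound that allows caching can exceed $O^*(2^m)$, because with a fixed variable order the remaining formula at each depth is determined by the set of satisfied clauses. Bacchus, Dalmao, and Pitassi (2009) compare procedures with and without caching.

To our knowledge, nobody has asked how the sequence of bases begun by Zhou et al. continues. What is the best base $c_k$ that the two rules can achieve for #$k$-SAT? Branching alone has base $k$. The shared-variable observation lowers this to $1+\sqrt k$, as we show below, which suggests that $\sqrt k$ is the right order.

We show that a further logarithmic factor can be saved, and we determine its exponent:
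$$c_k=\frac{\sqrt k}{(\ln k)^{1/2+o(1)}}\qquad(k\to\infty).$$
For the upper bound we turn the choice of branching variables into a game on pairs of clauses. A *chain principle* for this game shows that a small number of early branchings forces a large split later. For the lower bound we follow a random path in an arbitrary branching tree. The results concern the power of the two rules for large $k$, and they do not improve the running time of unrestricted algorithms.

## Problem Definitions

A clause is a disjunction of literals on distinct variables, and a formula is a list of clauses. A $k$-SAT formula has exactly $k$ literals in every clause. We write $F|_l$ for the result of deleting the clauses that contain the literal $l$ and deleting $\neg l$ from the others.

If $F$ has $n$ variables and $M(F)$ models, let $p(F)=M(F)/2^n$. The two rules are
$$p(F_1\wedge F_2)=p(F_1)\,p(F_2)\quad\text{if $F_1$ and $F_2$ share no variable},\tag{1}$$
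$$p(F)=\tfrac12\big(p(F|_x)+p(F|_{\neg x})\big).\tag{2}$$

A formula is *simple* if every variable occurs in at most two clauses and with only one sign. The notation $O^*$ hides a factor polynomial in $k$ and the input size.

## The Complexity Measure

A *branching tree* for $F$ is a binary tree whose nodes are labeled with formulae, with $F$ at the root. Its nodes are of three kinds.

- A *leaf* has a formula with an empty clause or with no clauses.
- A *splitting node* has two sons $F_1,F_2$ as in (1), each with at least one clause.
- A *branching node* has two sons $F|_x,F|_{\neg x}$, where $x$ is a variable of its formula.

Let $T(F)$ be the least number of leaves of a branching tree for $F$, and define
$$c_k=\limsup_{m\to\infty}\ \max\{T(F)^{1/m}: F\text{ is a $k$-SAT formula with $m$ clauses}\}.$$
Unit propagation is a branching in which one son is a leaf. The five-vertex principle of Zhou et al. is a branching followed by a split. Their algorithms are therefore covered by this measure, up to polynomial factors.

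Here is the elementary bound $c_k\le1+\sqrt k$. Fix a clause and branch in turn on the variables that it shares with other clauses, continuing in the son where the clause is not satisfied. If a variable occurs elsewhere with the opposite sign, both sons lose a clause and we stop. Otherwise the satisfying son loses at least two clauses. When no shared variable remains, split the clause off. The resulting number $f(m)$ of leaves satisfies
$$f(m)\le\max\{(k-1)f(m-2)+2f(m-1),\ \ kf(m-2)+f(m-1)+k+1\},$$
so $f(m)=O^*((1+\sqrt k)^m)$.

## Algorithm for #k-SAT

In this section we improve the elementary bound by a factor of almost $\sqrt{\ln k}$ per clause. We first study a game that makes no reference to formulae.

### Preliminaries

The *pair game* is played by Asker and Responder on $r$ tokens, all initially live. Asker names a pair of live tokens that she has not named before. If Responder says *yes*, both tokens die. If he says *no*, the pair is *refused*.

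Two disjoint sets of live tokens are *separated* if all pairs between them are refused. A *cut* is a partition of the live tokens into two nonempty separated sets. Once during the game, Asker may announce a cut. Responder then keeps one side, and the other side is discarded. The game ends when all pairs of live tokens are refused.

Questions of this kind also occur in the query-commit problem (Molinaro and Ravi 2011). Here, however, Asker wants many tokens to be discarded. We say that she can *force a loss of $u$* if $u\le0$, or if she can reach a cut with at least $u$ tokens on each side.

To *separate $A$ from $B$* means to ask unasked pairs between the live tokens of $A$ and $B$ until none remains. The two sets lose equally many tokens. The name of a set always refers to its current live members.

A *chain* is a partition of the live tokens into *blocks* $B_1,\dots,B_L$, with $L\ge2$, and a *pool* $R$, such that consecutive blocks are separated. Its *size* is $N=\sum_i|B_i|$. It is *$w$-good* if every block has at least $w$ tokens and $|R|\le N/2$.

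### Helpful Function and Principle

We first treat chains with few blocks. Put $\gamma_1=1$ and $\gamma_L=\gamma_{L-1}/(16L)$.

**Lemma 1.** Suppose that a chain has $L$ blocks, each with at least $b>0$ tokens, and that $|R|\le N-b$. Then Asker can force a loss of $\gamma_Lb-1$.

*Proof.* We use induction on $L$. The claim is trivial if $b<4L$, so assume $b\ge4L$ and let $h=\lfloor b/(4L)\rfloor\ge b/(8L)$. Form a set $P$ by choosing $h$ tokens in each block, and let $Q$ consist of the other tokens of the blocks. Then $|P|\le b/4$ and $|Q|-|R|\ge3b/4$.

Separate $R$ from $Q$. Afterwards $|Q|\ge3b/4$, and every block still has at least $h$ tokens.

Case 1: $|R|\ge h/2$. Separate $P$ from $Q$, which leaves $|Q|\ge b/2$. Both sides of the cut $(R\cup P,\,Q)$ have at least $h/2\ge\gamma_Lb$ tokens.

Case 2: $|R|<h/2$ and $L=2$. Separate $R$ from $B_2$. Both sides of the cut $(B_1\cup R,\,B_2)$ have at least $h/2$ tokens.

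Case 3: $|R|<h/2$ and $L\ge3$. Move the smaller of $B_1,B_L$ into the pool. The other end block and a middle block remain, so now $|R|\le N-h/2$. Induction gives a loss of $\gamma_{L-1}h/2-1\ge\gamma_Lb-1$. ∎

The constant $\gamma_L$ decays too quickly for long chains. The function in Figure 1 either shortens a long chain drastically or makes its blocks larger. It takes tokens from the front and tries to attach them at the back.

---

**Function Rotate** (input: a $w$-good chain of size $N_0$)

Let $S=\lceil\sqrt{N_0w}\,\rceil$. The given blocks are *old* and have *floor* $w/8$. Blocks appended later are *new* and have floor $2w$. Repeatedly perform the first step that applies.

1. **Stop** if (a) there are only two blocks, or (b) $N\le30S$, or (c) no old block remains.
2. **Refill** if $|R|<S$. If the first block has at least $S+w/8$ tokens, move $S$ of them into $R$. Otherwise move the whole block into $R$.
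3. **Attach** otherwise. Choose $A\subseteq R$ with $|A|=S$, and separate $A$ from the last block $B$. If $|B|$ is now below its floor, *dissolve* $B$ by moving it into $R$. If $B$ is not dissolved and $|A|\ge S/2$, take $A$ out of $R$ and append it as a new block.

Figure 1: Function Rotate

---

**Lemma 2.** If $w\ge1$ and $N_0\ge2^{19}w$, then Rotate terminates. According to the stopping condition, it leaves

- (a) a chain of two blocks, each with at least $w/8$ tokens, and with $|R|\le N-w/8$; or
- (b) a $(w/8)$-good chain with $N\le60\sqrt{N_0w}$; or
- (c) a $2w$-good chain with $N\le3N_0/2$.

*Proof.* The assumptions give $S\le2\sqrt{N_0w}$ and $8w\le S\le N_0/100$. Between steps, consecutive blocks are separated, every block is at or above its floor, and the old blocks precede the new ones. Each step lexicographically decreases the triple formed by the number of live tokens, the number of tokens in old blocks, and $|R|$. Hence Rotate terminates.

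The main task is to bound the pool. Fix $\theta\in\{0,3/4\}$ and let $\psi=|R|-\theta N$. We claim that $\psi$ rises by at most $11S$ during any run of consecutive Attach steps.

A yes answer lowers $\psi$ by at least $1/4$. Appending a block also lowers $\psi$. Dissolving a block of $x$ tokens raises $\psi$ by at most $7x/4$. We consider the blocks dissolved during the run.

Case 1: an old block with at least $w$ tokens at the start of the run. It loses more than $7w/8$ tokens through yes answers in the run, and these lower $\psi$ by at least $7w/32$. Dissolving it raises $\psi$ by less than $7w/32$.

Case 2: any other old block. A block loses tokens only while it is first or last. So this block is either the first block or the last old block at the start of the run. The first block is not dissolved, because Attach is performed only when there are at least three blocks. Thus this case occurs at most once, and it contributes less than $w$.

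Case 3: a new block. It has lost at least $S/2-2w\ge S/4$ tokens since it was appended. There are at most $3N_0/2$ tokens, and hence at most $3N_0/4$ yes answers in all. So at most $3N_0/S$ new blocks are ever dissolved. Together they contribute at most $3.5w\cdot3N_0/S\le10.5S$.

This proves the claim. Immediately after a Refill we have $|R|\le3S$, and initially $|R|-3N/4\le-N_0/4$. Therefore, between steps,
$$|R|\le\begin{cases}14S&\text{if a Refill has occurred},\\[2pt] 3N/4-N_0/4+11S&\text{otherwise}.\end{cases}\tag{3}$$
A step starts with $N>30S$ and lowers $N$ by at most $2S$. Thus $N>28S$ throughout, and so $14S\le N/2$.

At stop (a), both lines of (3) give $|R|\le3N/4\le N-w/8$. At stop (b) we have $N\le30S\le N_0/3$, so both lines give $|R|\le14S\le N/2$. At stop (c) the original first block is gone, so a Refill has occurred and $|R|\le N/2$. The block sizes follow from the floors, and $N\le3N_0/2$ holds throughout. ∎

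**Lemma 3 (chain principle).** There is an absolute constant $\gamma\in(0,1)$ such that, from any $w$-good chain of size $N$, Asker can force a loss of
$$\frac{\gamma\,w}{(\log_2(N/w))^3}-1.$$

*Proof.* Write $w_0$ for the initial value of $w$, and $\ell\ge1$ for the initial value of $\log_2(N/w)$. Let $\rho=N/w$ denote the current ratio. Apply Rotate repeatedly until outcome (a) occurs or $\rho<2^{19}$.

Outcome (c) doubles $w$ and multiplies $\rho$ by at most $3/4$. Outcome (b) divides $w$ by $8$ and replaces $\rho$ by at most $480\sqrt\rho$. It therefore at least halves $\log_2\rho-18$, a quantity that is at least $1$ whenever Rotate is applied.

So the process ends, and the number $j$ of outcomes (b) satisfies $2^j\le2\ell$. Hence $w\ge w_0/(8\ell^3)$ throughout. We may assume that this lower bound is at least $1$, as Lemma 2 requires, since otherwise the claim is trivial for $\gamma\le1/8$.

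At the end there are fewer than $2^{19}$ blocks, and Lemma 1 applies with $b=w/8$. Indeed, its pool condition is part of outcome (a), and a $w$-good chain has $|R|\le N/2\le N-w$. Take $\gamma=\gamma_{2^{19}}/64$. ∎

The next lemma builds a chain with few questions.

**Lemma 4.** For all positive integers $r$ and $w$, Asker has a strategy on $r$ tokens under which every play satisfies at least one of the following:

- (i) at most $4wr$ questions are asked;
- (ii) $r\ge2w$, and at least $\gamma w/(\log_2(r/w))^3-1$ tokens are discarded.

*Proof.* Arrange the tokens in a row. Call two live tokens *close* if their positions among the live tokens differ by less than $2w$. Asker asks close pairs until all close pairs are refused. Initially there are fewer than $2wr$ close pairs, and each death creates fewer than $2w$ new ones. So this takes at most $4wr$ questions.

If fewer than $2w$ tokens are still live, then all their pairs are refused, and the game ends with (i).

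Otherwise divide the row into consecutive blocks of $w$ tokens, and put the remainder into the pool. This is a $w$-good chain of size at most $r$. Asker applies Lemma 3, announces the cut if one is reached, and then asks the remaining pairs in any order. This gives (ii). ∎

Every move of this strategy can be computed in polynomial time.

### Algorithm $MC_k$ for Solving #k-SAT

Let $\varepsilon$ be $4(\ln\ln k)^4/(\gamma\ln k)$, rounded up to a power of two. The algorithm in Figure 2 returns $p(F)$.

---

**Algorithm $MC_k(F)$**

Case 1: $F$ contains an empty clause. Return $0$.

Case 2: $F$ has no clauses. Return $1$.

Case 3: Some variable $x$ occurs with both signs, or in at least three clauses. Return $\big(MC_k(F|_x)+MC_k(F|_{\neg x})\big)/2$.

Case 4: $F$ is simple and has $r$ clauses. Assign the clauses to $r$ tokens by a uniformly random bijection. Evaluate $F$ by rules (1) and (2), following the strategy of Lemma 4 with $w=\lceil\varepsilon r\rceil$.

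1. When Asker names a pair, let $\mu$ be the number of variables shared by its two clauses. Branch on these variables in turn, continuing in the son where the literal is false. In each of the $\mu$ sons where the literal is true, resume the game with the answer yes. Once all $\mu$ literals are false, resume it with the answer no.
2. When Asker announces a cut, split the formula. In each son, resume the game with that side kept.
3. When the game ends, split the formula into single clauses and evaluate each by branching.

Return immediately at any leaf.

Figure 2: Algorithm $MC_k$

---

In Case 4 the current formula always consists of the clauses of the live tokens, with some literals deleted. Since $F$ is simple, a question affects only the two clauses named. Two live clauses share all their original common variables if their pair is unasked, and none if it is refused. Thus all splits are legal, and $MC_k$ traverses a branching tree for $F$.

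### Complexity Analysis

**Theorem 1.** There is an absolute constant $C$ such that, for all sufficiently large $k$, algorithm $MC_k$ evaluates every formula $F$ with $m$ clauses and at most $km$ variables in polynomial space and expected time
$$O^*\Big(\big(C\sqrt{k/\ln k}\,(\ln\ln k)^2\big)^m\Big).$$
The same bound holds for $T(F)$.

*Proof.* The tree has polynomial depth and the work per node is polynomial, so it suffices to bound the expected number of leaves. Assume $m\ge1$, and put
$$\beta=\sqrt{8\varepsilon k},\qquad K=12\,k^{3/2}m(m+1)e^{3m}.$$
For large $k$ we have $1/\ln k\le\varepsilon\le1$, $\beta\ge2$ and $\beta^3\ge k$. We show by induction on $n$ that a recursive call with $r$ clauses and $n$ variables has, in expectation, at most
$$K\beta^r(1+\beta^{-3})^n\tag{4}$$
leaves.

Cases 1 and 2: there is one leaf.

Case 3: both sons have fewer variables. If $x$ occurs with both signs, each son loses a clause, and $2\beta^{r-1}\le\beta^r$. Otherwise one son loses at least three clauses, and $\beta^{r-3}+\beta^r=\beta^r(1+\beta^{-3})$. So (4) follows.

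Case 4: the strategy does not depend on the formula or on the bijection. Fix a play with $t$ yes answers, and let $\mu_1,\dots,\mu_t$ be the numbers of variables shared by the corresponding pairs of clauses. At most $\mu_1\cdots\mu_t$ paths of the tree follow this play. Each leads to at most $n+r+1\le3km$ leaves in step 3. Reaching a leaf early only lowers the count.

The $t$ pairs of tokens are disjoint, so they receive a uniformly random sequence of $2t$ distinct clauses. The numbers of shared variables, summed over all ordered pairs of distinct clauses, total at most $2n\le2km$. Hence
$$\mathbb E[\mu_1\cdots\mu_t]\le\frac{(2km)^t}{r(r-1)\cdots(r-2t+1)}\le\frac{(2km)^t}{(2t)!}\le\frac{(2km)^t}{(t!)^2}.$$

A play is determined by the positions of its yes answers and the side kept at the cut. So there are at most $2q^t/t!$ plays with $t$ yes answers and at most $q$ questions. Apply $1/t!\le e^x/x^t$ twice with $x=r$ and once with $x=m$. The expected number of paths following these plays is then at most
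$$2e^{3m}\big(2kq/r^2\big)^t.\tag{5}$$

Case 4.1: plays of type (i) in Lemma 4. Here we may take $q=4(\varepsilon r+1)r$, and $t\le r/2$. Thus
$$\big(2kq/r^2\big)^t\le(8\varepsilon k)^{r/2}\Big(1+\frac1{\varepsilon r}\Big)^{r/2}\le\beta^re^{1/(2\varepsilon)}\le\sqrt k\,\beta^r.$$

Case 4.2: plays of type (ii). Since $2\le r/w\le1/\varepsilon\le\ln k$, we have $(\log_2(r/w))^3\le4(\ln\ln k)^3$. By the choice of $\varepsilon$, at least $r\ln\ln k/\ln k-1$ tokens are discarded. These take part in no yes answer, so
$$2t\le r-\frac{r\ln\ln k}{\ln k}+1.$$
We may take $q=r^2/2$, which gives
$$\big(2kq/r^2\big)^t=k^t\le\sqrt k\,(k/\ln k)^{r/2}\le\sqrt k\,\beta^r.$$

Sum (5) over the two types and over at most $m+1$ values of $t$, and multiply by $3km$. The result is at most $K\beta^r$, which proves (4).

At the root, $(1+\beta^{-3})^{km}\le e^m$. The expected number of leaves is therefore $O^*((e^4\beta)^m)$, as required. Some choice of the bijections attains at most the expectation, which bounds $T(F)$. ∎

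## Lower Bound for #k-SAT

In this section we show that the base in Theorem 1 is optimal up to a factor $O((\ln\ln k)^2)$.

### Preliminaries

For a simple $k$-regular graph $G$ with $m$ vertices, the *edge cover formula* $F_G$ has one variable for each edge. For each vertex it has one clause, the disjunction of the incident edges. Thus $F_G$ is a simple $k$-SAT formula with $m$ clauses.

Let $\lambda(G)$ be the largest absolute value of an adjacency eigenvalue of $G$, after one copy of $k$ is removed. We use two published results.

The expander mixing lemma (Alon and Chung 1988) bounds the number of edges between disjoint vertex sets $Z$ and $U$:
$$e(Z,U)\ge\frac{k|Z||U|}{m}-\lambda(G)\sqrt{|Z||U|}.\tag{6}$$

Friedman's theorem (2008) implies that, for each $k\ge3$ and all sufficiently large even $m$, some simple $k$-regular graph on $m$ vertices has $\lambda(G)\le2\sqrt{k-1}+1$.

Our argument follows the idea of the asymmetric Prover–Delayer games for tree-like resolution (Beyersdorff, Galesi, and Lauria 2010). The additional task here is to control the clauses lost at splitting nodes.

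### Complexity Analysis

**Theorem 2.** Let $k$ be sufficiently large, and let $G$ be a simple $k$-regular graph on $m$ vertices with $\lambda(G)\le k/\ln k$. Then
$$T(F_G)\ge\Big(\tfrac1{1000}\sqrt{k/\ln k}\Big)^m.$$

*Proof.* Put $D=\lfloor k/\ln k\rfloor$ and $\delta=3/\ln k$. For large $k$ we have $D\ge2$ and $\delta<1/4$. Also $\delta m\ge2$, because $m>k$.

Give each vertex $v$ a counter, initially $0$, and an independent uniform threshold $\tau_v\in\{1,\dots,D\}$. We walk down a given branching tree for $F_G$. Let $U$ be the set of vertices whose clauses are present at the current node, and let $Z$ be a set that is initially empty. At each node we use the first case that applies.

Case 1: the node splits. Go to the son with more clauses, and put the vertices of the other son into $Z$.

Case 2: the node branches on a variable in a clause with exactly two literals. Set the variable true, and put the vertex of one such clause into $Z$.

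Case 3: the node branches on a variable that occurs in only one clause. Set it false.

Case 4: the node branches on an edge $uv$ with $u,v\in U$. Increase both counters by one. Set the variable true if either counter now equals its threshold, and false otherwise.

Ties are broken by a fixed rule. Every clause keeps at least two literals, so the walk meets no leaf while $U$ is nonempty. We stop as soon as $|U|<2\delta m$. A step removes at most two vertices or at most half of $U$, so $|U|\ge\delta m$ when we stop.

*The set $Z$ is small.* An assigned edge with both ends in $U$ was set false in Case 4. The counter of a vertex in $U$ is below its threshold, so the vertex has at most $D-1$ such edges.

A vertex that enters $Z$ in Case 1 has no unassigned edge to the new set $U$. A vertex that enters in Case 2 has at most one. Since $U$ only shrinks, $e(Z,U)\le D|Z|$ at all times. If $|Z|\ge\delta m$ when we stop, then (6) gives
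$$\frac km\le\frac D{|U|}+\frac{\lambda(G)}{\sqrt{|Z||U|}}\le\frac{2k}{\delta m\ln k}=\frac{2k}{3m},$$
a contradiction. Hence $|Z|<\delta m$.

*Each stopping node is unlikely.* Let $t$ be the number of edges set true in Case 4. Cases 1 and 2 together remove at most $2|Z|$ vertices from $U$. So $m\le|U|+2|Z|+2t$, which gives $t>(1-4\delta)m/2$.

Fix a node at which the walk can stop. The path to it determines the cases used, the counter values, and these $t$ edges. To follow the path, one end of each of the $t$ edges must have its threshold equal to a prescribed counter value. The edges are vertex-disjoint, so the walk reaches the node with probability at most $(2/D)^t$.

No stopping node lies below another, and the walk always stops. The number of leaves is therefore at least
$$(D/2)^{(1-4\delta)m/2}\ge(D/2)^{m/2}k^{-2\delta m}\ge\Big(\frac{e^{-6}}2\sqrt{k/\ln k}\Big)^m.$$
Finally, $e^{-6}/2>1/1000$. ∎

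**Remark.** Theorem 2 still holds if the formula at any node may be replaced, at no cost, by an equivalent formula.

Along the walk, the clauses are positive, each has at least two variables, and any two share at most one. They are therefore exactly the prime implicates of the current function. A factorization of a satisfiable function into functions on disjoint sets of variables partitions its prime implicates, so Case 1 is unchanged. At a branching on an irrelevant variable, the walk takes the false son and changes nothing. In particular, the bound applies to all tree-shaped decision-DNNF representations of $F_G$.

**Corollary.** For all sufficiently large $k$,
$$\tfrac1{1000}\sqrt{k/\ln k}\ \le\ c_k\ \le\ C\sqrt{k/\ln k}\,(\ln\ln k)^2 .$$
Moreover, the edge cover formula of the complete graph $K_m$ has $T(F_{K_m})=2^{(1/2-o(1))m\log_2m}$.

*Proof.* A $k$-SAT formula has at most $km$ variables, so Theorem 1 gives the upper bound on $c_k$. For large $k$ we have $2\sqrt{k-1}+1\le k/\ln k$, so Theorem 2 and Friedman's theorem give the lower bound. For $K_m$, apply both theorems with $k=m-1$, noting that $\lambda(K_m)=1$. ∎

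## Conclusion

For large $k$, the best worst-case base that branching and splitting can achieve for #$k$-SAT without caching is $\sqrt{k/\ln k}$, up to a factor $O((\ln\ln k)^2)$. The square root comes from variables shared by two clauses. The logarithm comes from the balance in Lemma 4 between the number of questions and the number of discarded tokens.

We do not know whether the factor $(\ln\ln k)^2$ can be removed. Our constant $C$ is very large, and the exact values of $c_2$ and $c_3$ also remain open.
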